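# Data Summarization at the Optimal Ratio: Non-monotone Two-Stage Submodular Maximization with a Slack Second Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage submodular maximization, one keeps $l$ items of a large ground set, and each of $m$ submodular functions then takes its best subset of at most $k$ kept items. For non-monotone functions, Tang (2023) obtained the ratio $1/(2e)\approx 0.184$. We determine the optimal ratio when the second-stage constraint is slack. For $k=l$, we give a polynomial-time $(1/2-\varepsilon)$-approximation and show that $1/2+\varepsilon$ requires exponentially many value queries. For arbitrary $k$, the same algorithm keeps at most $l$ items and attains $1/2-\varepsilon$ if each function may take $4k+O(\log(1/\varepsilon))$ of them. Some slack is necessary: without it, no algorithm with polynomially many queries beats $30/61$. Our ratio exceeds the $0.478$ hardness bound for maximizing a single non-monotone function, so summarizing is strictly easier than optimizing, even when the summary is no larger than the solution.

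## 1. Introduction

Many applications optimize a different submodular function for each user over one large collection of items. Two-stage submodular maximization (Balkanski et al. 2016) asks for a small summary of the collection from which the users can still select good subsets. Objectives such as cuts and relevance with a redundancy penalty are not monotone. Tang (2023) gave the first constant ratio for such objectives, namely $1/(2e)$. This paper asks for the best possible ratio.

Non-monotonicity changes the nature of the problem, which is clearest when $k=l$. A monotone user then takes the entire summary, and the problem reduces to ordinary submodular maximization. A non-monotone user discards the items that hurt her, and different users discard different items. The resulting objective is not submodular, and it is hard even to evaluate.

We prove three results.

- For $k=l$, a ratio of $1/2-\varepsilon$ is achievable in polynomial time. For general $k$, the same ratio holds if each user may select $4k+O(\log(1/\varepsilon))$ items. The summary never exceeds $l$ items (Theorem 1).
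- The constant $1/2$ is optimal, even for one function and however many items the user may select (Theorem 2(i)).
- If both budgets are enforced exactly, the optimal ratio over all instances is at most $30/61<0.492$ (Theorem 2(ii)). The slack therefore cannot be removed from Theorem 1. We do not determine the optimal constant for $k<l$ without slack.

As the problem requires, our algorithm outputs the summary. It does not output the users' subsets, and no efficient algorithm with this ratio could. Indeed, for $m=1$ it finds $k$ items that *contain* a $(1/2-\varepsilon)$-approximate solution, whereas *finding* a $0.478$-approximate solution takes exponentially many queries (Qi 2022).

### 1.1. Related Work

The monotone two-stage problem was studied by Balkanski et al. (2016), Stan et al. (2017), Mitrovic et al. (2018) and Nikolaou et al. (2025). For one non-monotone function under a cardinality constraint, Buchbinder and Feldman (2024) achieve $0.401$. The bound of Qi (2022) builds on Oveis Gharan and Vondrák (2011).

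Apart from Tang (2023), the closest results concern a single function. Alaluf et al. (2020) retain $O(k/\varepsilon^2)$ items of a stream that contain a $(1/2-\varepsilon)$-approximate solution. Kuhnle (2026) retains $O(k/\varepsilon)$ items offline, serves all budgets up to $k$ at once, and points out the resulting separation from optimization. For a fixed budget, Theorem 1 removes the increase in size altogether and handles any number of functions.

From Alaluf et al. (2020) we take the idea of splitting the optimum into retained and missed items. Our polytope follows Balkanski et al. (2016). Nikolaou et al. (2025) used online gradient ascent to optimize a two-stage objective without evaluating it. Our random arrival argument adapts Calinescu et al. (2007), and its warm-up phase follows the analysis of measured continuous greedy (Feldman et al. 2011). The lower bounds use constructions of Feige et al. (2011) and Vondrák (2013). The main new ingredient is the *schedule* of Lemma 1, which moves a fixed summary budget among the items over time.

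## 2. Problem Formulation

Let $\Omega$ be a set of $n$ items, and let $1\le k\le l\le n$. We have value oracles for submodular functions $f_1,\dots,f_m:2^\Omega\to\mathbb R_{\ge0}$. Write $a^+=\max\{a,0\}$ and $\Delta_i^+(j,A)=(f_i(A\cup\{j\})-f_i(A))^+$. Define
$$F_K(S)=\sum_{i=1}^m\ \max_{A\subseteq S,\ |A|\le K}f_i(A),\qquad F=F_k .$$
The task is to maximize $F(S)$ subject to $|S|\le l$. Let $O$ be an optimal summary. Since $F$ is monotone, we may assume $|O|=l$. Choose $O_i\subseteq O$ with $|O_i|\le k$ and $F(O)=\sum_i f_i(O_i)$.

We use two known facts about a non-negative submodular function $f$, a fixed set $A$ and a random set $X$. Neither requires independence.

**Fact A** (Buchbinder et al. 2014, Lemma 2.2). If $X$ contains each item with probability at most $h$, then $\mathbb E f(A\cup X)\ge(1-h)f(A)$.

**Fact B** (Feige et al. 2011, Lemma 2.2). If $X\subseteq A$ contains each item of $A$ with probability exactly $h$, then $\mathbb E f(X)\ge hf(A)$.

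## 3. Algorithm Design and Analysis

The algorithm maintains a point of the polytope
$$\mathcal P=\{(x,x^1,\dots,x^m):\ 0\le x^i\le x\le \mathbf 1,\ \ \|x\|_1=l,\ \ \|x^i\|_1\le k\},$$
where all vectors are indexed by $\Omega$. This polytope contains $(\mathbf 1_O,\mathbf 1_{O_1},\dots,\mathbf 1_{O_m})$.

An optimal item can be accounted for in two ways. If it is in the summary, the user can take it. Otherwise we charge its marginal value to a greedy process. The first way consumes budget. The second requires sampling items, which may damage the value of $O_i$. A schedule balances these costs by lending budget that the greedy process has not yet used to the items with large $x_j$.

Consider numbers $\gamma\ge0$ and $T\ge1$ with $T+2\gamma\le2$, and a continuous map $y:[0,1]\to[0,1]^\Omega$. The *clock* of item $j$ is
$$c_j(t)=\begin{cases}\gamma+t,&-\gamma\le t\le0,\\[2pt] \gamma+T\int_0^t(1-y_j(s))\,ds,&0\le t\le1.\end{cases}$$
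We call $(\gamma,T,y)$ a **schedule** for $x$ if, for all $j\in\Omega$ and $t\in[0,1]$,

- **(S1)** $\|y(t)\|_1\le l+1$;
- **(S2)** $x_jc_j(t)\le y_j(t)$;
- **(S3)** $2T\int_0^1x_jc_j(s)\,ds\le T-1+2\gamma(1-\gamma)$.

Given a schedule, draw independent uniform thresholds $\xi_j\in(0,1)$, and put
$$S_t=\{j:\xi_j\le y_j(t)\}\qquad(0\le t\le1).$$
Item $j$ *arrives* for user $i$ at the first time, if any, at which $x^i_jc_j(t)\ge\xi_j$. The user starts with the empty set at time $-\gamma$ and accepts an arriving item exactly when its marginal gain is positive. Let $A^i_t$ be her set at time $t$. By (S2), every item that has arrived by time $t\ge0$ belongs to $S_t$.

Fix $\varepsilon\in(0,1/6)$. Let $B=\max_{i,j}f_i(\{j\})$, so that $B\le F(O)$. We assume $B>0$, since otherwise every summary is optimal. The constant $l_0=O(\varepsilon^{-2}\log(1/\varepsilon))$ is specified in Section 3.1.

---

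**Algorithm 1: Scheduled-Sampling**

1. If $l<l_0$, return an optimal summary by enumeration.
2. Start at any point of $\mathcal P$, and perform $R=\lceil(2mn/\varepsilon)^2\rceil$ rounds of the following steps.
   - Compute a schedule $(\gamma,T,y)$ for $x$.
   - Draw the thresholds $\xi$ and a uniform $t\in[0,1]$, and run all users' processes.
   - Set $\tau=t$ with probability $T/(T+1)$, and $\tau=1$ otherwise. Record $S_\tau$.
   - For all $i$ and $j$, set
   $$w^i_j=\frac{\gamma e^{-\gamma t}\,\Delta_i^+(j,A^i_{-\gamma t})+T\,\mathbf 1[j\notin S_t]\,\Delta_i^+(j,A^i_t)}{T+1}.$$
   - Add $(0,w^1,\dots,w^m)/(B\sqrt R)$ to the current point, and take the Euclidean projection onto $\mathcal P$.
3. Take the set recorded in a uniformly random round. If it has more than $l$ items, keep a uniformly random subset of size $l$. Return the resulting set $S$.

---

We first show that the required schedules exist.

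**Lemma 1.** *Every $x\in[0,1]^\Omega$ with $\|x\|_1=l$ has a schedule, computable with $O(n\log n)$ arithmetic operations.*

*Proof:* We construct a one-parameter family that satisfies (S2) and (S3) for every possible coordinate value. We then choose the parameter to satisfy (S1).

**Step 1: parameters.** For $v\in(0,1]$, set
$$p=\frac v{1+v},\qquad \beta=\frac{v(3+v)}6,\qquad \gamma=\frac{v(4+v)(2-3v)^+}{16},$$
$$D=1-2\gamma(1-\gamma),\qquad T=(1+v)D,\qquad \kappa=\frac{4(1-\gamma)}{3+v}.$$
We claim that
$$\gamma\le\min\{0.1,\ 0.16(1-v)\},\tag{1}$$
$$2\gamma+\beta^2/3\le p,\tag{2}$$
$$(1-\beta)T\le1-\gamma,\tag{3}$$
$$2(\kappa-1)\ge\gamma/D.\tag{4}$$
Note that $\beta^2/3\le v^2/4$ and $(1-\beta)(1+v)=1+v(3-4v-v^2)/6$. If $v\ge2/3$, then $\gamma=0$ and $D=1$, and all four claims follow directly. Suppose $v<2/3$, so that $\gamma=\frac v2-\frac58v^2-\frac3{16}v^3$.

Since $v^3\ge v^2-v/4$, we have $\gamma\le\frac{35}{64}v-\frac{13}{16}v^2$. This quadratic has maximum below $0.1$, and its difference from $0.16(1-v)$ has negative discriminant. This proves (1), and hence $D\ge0.82$.

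Next, $p\ge v-v^2$ gives $p-2\gamma\ge v^2/4$, which proves (2).

For (3), observe that
$$(1-\beta)(1+v)=1+\gamma-\frac{v^2(2-v)}{48}\le1+\gamma-\frac{v^2}{36},\qquad (1+\gamma)D=1-\gamma+2\gamma^3 .$$
It thus suffices to show $2\gamma^3\le Dv^2/36$. This holds because
$$2\gamma^3\le\frac{v^2}{4}\cdot v\Big(1-\frac54v\Big)^3\le\frac{27}{1280}v^2<\frac{0.82}{36}v^2 .$$

Finally, (1) gives $1-v\ge\frac{25}4\gamma$. Therefore $2(\kappa-1)=\frac{2(1-v-4\gamma)}{3+v}\ge\frac{27}{22}\gamma\ge\gamma/D$, which is (4).

For every $v$, (1) gives $T+2\gamma\le2$, and (2) gives $T\ge(1+v)(1-p)=1$.

**Step 2: one coordinate.** In this step $x\in[0,1]$ is a scalar. Define
$$L=p+\frac{Dx-p}{4+v},\qquad Z=\min\{(T+\gamma)x,\ L\},\qquad Y=Z+\frac{x-Z}{\beta},$$
$$y(t)=\min\{1,\ (1-t)Y+tZ\},\qquad z(t)=\gamma x+Tx\int_0^t(1-y(s))\,ds .$$
Since $T-1+2\gamma(1-\gamma)=T-D=pT$, conditions (S2) and (S3) become
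$$z(t)\le y(t)\ \text{ for all }t\in[0,1],\qquad 2\int_0^1z(t)\,dt\le p.\tag{5}$$

As a function of $x$, the line $L$ has slope in $[\gamma,1/4]$, with $L(0)>0$ and $p\le L(1)<1$. Hence there are points $0<\mu\le x_0<x_1<1$ with the following properties.

- On $[0,\mu]$, we have $Z=(T+\gamma)x$ and, by (3), $\gamma x\le Y\le Z$.
- On $[\mu,1]$, we have $Z=L$, and $Y$ is affine and increasing.
- At $x_0$ we have $Y=Z=x_0$, and $Y\ge Z$ on $[x_0,1]$.
- We have $Y\le1$ exactly when $x\le x_1$.

*The integral bound for $x\le x_1$.* Here $y(t)=(1-t)Y+tZ$. Put $W=(2Y+Z)/3$. Integration gives
$$2\int_0^1z=2\gamma x+Tx(1-W).$$
Let $\theta=3\beta/2$ and $q=Dx/p$. Then $Tx=vq$ and $1-\theta=(1-v)(4+v)/4\ge0$. Since $Z\le L$,
$$W=\frac{x-(1-\theta)Z}{\theta}\ \ge\ \frac{x-(1-\theta)L}{\theta}=p+(1-p)(q-1)+\frac{(1-D)x}{\theta}.$$
Substituting, we obtain
$$2\int_0^1z\ \le\ p-p\Big[(1-q)^2-\frac{2\gamma}{D}\,q(1-\kappa q)\Big].$$
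The bracket is clearly non-negative if $\kappa q\ge1$. Otherwise, (4) bounds it from below by
$$(1-q)^2-4(\kappa-1)q(1-\kappa q)=(1-(2\kappa-1)q)^2\ge0 .$$

*The pointwise bound for $x\le x_1$.* If $x\le\mu$, then $y(t)\ge(\gamma+tT)x\ge z(t)$. Now let $\mu\le x\le x_1$. Using $(Y+Z)/2=(3W+Z)/4$ and the integral bound,
$$z(1)=\gamma x+\tfrac34Tx(1-W)+\tfrac14Tx(1-Z)\ \le\ \tfrac34p+\tfrac14vq(1-Z)\ \le\ Z .$$
The last inequality holds because $Z=p(3+v+q)/(4+v)$ gives
$$(4+vq)Z-3p-vq=\frac{pv(1-q)^2}{4+v}\ge0 .$$
If $x\ge x_0$, then $y$ is non-increasing in $t$ and $z$ is non-decreasing, so $z\le y$ throughout.

If $\mu\le x\le x_0$, write the quadratic $y(t)-z(t)$ as $(1-t)^2b_0+t(1-t)b_1+t^2b_2$. Its coefficients satisfy
$$b_0=Y-\gamma x,\qquad b_2=Z-z(1)\ge0,$$
$$b_1=Y+Z-2\gamma x-Tx(1-Y)\ \ge\ Y+Z-(T+2\gamma)x .$$
Both $b_0$ and the lower bound on $b_1$ are affine in $x$. They are non-negative at $\mu$. They are also non-negative at $x_0$, because $T+2\gamma\le2$. Hence $z\le y$ again.

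*Both bounds for $x\ge x_1$.* Now $1-y(t)$ vanishes until time $1-b$ and then grows linearly to $1-Z$, where $b=\beta(1-Z)/(x-Z)$. Consequently,
$$z(1)=\gamma x+\tfrac12Tx(1-Z)b,\qquad 2\int_0^1z=2\gamma x+\tfrac13Tx(1-Z)b^2 .$$
On $[x_1,1]$, the functions $1-Z$, $1/(x-Z)$ and $x/(x-Z)$ are positive, decreasing and convex. So are their products.

Since $Z-\gamma x$ is non-decreasing, $z(1)-Z$ is decreasing in $x$. It is non-positive at $x_1$, so $z(1)\le Z$ on the whole interval, and $z\le y$ follows as before.

The quantity $2\int z$ is convex in $x$ and is at most $p$ at $x_1$. At $x=1$ we have $b=\beta$ and $T(1-Z)\le T(1-p)\le1$, so it is at most $p$ there by (2). This proves (5).

**Step 3: the budget.** Extend the family to $v\in(1,2]$ by keeping all parameters of $v=1$. Thus $\gamma=0$, $T=2$, $p=1/2$, $\beta=2/3$ and $x_0=1/2$. If $Z_1$ is the value of $Z$ at $v=1$, use
$$Z=(2-v)Z_1+(v-1)\max\{Z_1,x\},$$
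and define $Y$ and $y$ from $Z$ as before.

Nothing changes for $x\le1/2$. For $x>1/2$ and $v=2$, we have $y(t)=x$ and $z(t)=2x(1-x)t\le t/2$, so (5) holds. It also holds for $1<v<2$, since $y(t)$ is concave in $v$ and $z(t)$ is convex in $v$.

Apply this construction to every coordinate $x_j$, obtaining $Y_j$ and $Z_j$. At $v=1/(2n)$, we have $\sum_jZ_j\le np+l/4\le l$. At $v=2$, we have $\sum_jZ_j\ge l$. Each $Z_j$ is Lipschitz in $v$ with an absolute constant. Hence $O(\log n)$ bisection steps find $v\in[1/(2n),2]$ with $|\sum_jZ_j-l|\le1/(4n)$. Since $\beta\ge1/(4n)$,
$$\Big|\sum_jY_j-l\Big|=\Big(\frac1\beta-1\Big)\Big|\sum_jZ_j-l\Big|\le1 .$$
This proves (S1). $\Box$

### 3.1. Performance analysis

Each round uses $O(mn)$ value queries, one schedule computation and one convex quadratic program. The running time is therefore polynomial for every fixed $\varepsilon$. As usual, we keep real numbers to polynomially many bits and suppress the exponentially small errors.

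**Theorem 1.** *There is $k_0=O(\log(1/\varepsilon))$ such that Scheduled-Sampling always returns a set $S$ of at most $l$ items, and*
$$\mathbb E\,F_{4k+k_0}(S)\ \ge\ \Big(\frac12-3\varepsilon\Big)F(O).$$
*In particular, if $k=l$, then $\mathbb E\,F(S)\ge(1/2-3\varepsilon)F(O)$.*

We show that each round achieves the ratio $1/2$ up to a linear error term. Gradient ascent makes this error small on average. We then enforce the size constraints. Throughout, assume $l\ge l_0$.

Let $g_i(Q)=\max_{A\subseteq Q}f_i(A)$. For a given round, define
$$Q_i=\{j:\xi_j\le x^i_jc_j(\tau)\}\cup(O_i\cap S_\tau)\ \subseteq\ S_\tau .$$

**Lemma 2.** *Conditioned on the point at the start of a round, every user $i$ satisfies*
$$\mathbb E\,g_i(Q_i)\ \ge\ \tfrac12f_i(O_i)-\mathbb E\langle w^i,\mathbf 1_{O_i}-x^i\rangle .$$

*Proof:* Write $A_t=A^i_t$ and $\varphi(t)=\mathbb E f_i(A_t)$. Let $A_t^{-j}$ be the same process with item $j$ omitted, and put $d_j(t)=\mathbb E\,\Delta_i^+(j,A_t^{-j})$.

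The process $A^{-j}$ is independent of $\xi_j$ and agrees with $A$ until $j$ arrives. The arrival time of $j$ has density $x^i_jc_j'(t)$, and ties have probability zero. Summing the gains of all arrivals shows that $\varphi$ is absolutely continuous, with
$$\varphi'(t)=\sum_jx^i_j\,c_j'(t)\,d_j(t)\quad\text{almost everywhere.}\tag{6}$$

First consider $t\in[-\gamma,0]$, and put $a_j(t)=\mathbb E\,\Delta_i^+(j,A_t)$. An item that has arrived has $\Delta_i^+(j,A_t)=0$: it was either accepted, or rejected with a marginal gain that can only have decreased. Thus $a_j(t)\le d_j(t)$, and (6) gives $\langle a(t),x^i\rangle\le\varphi'(t)$.

Each item belongs to $A_t$ with probability at most $\gamma+t$. By submodularity and Fact A,
$$\langle a(t),\mathbf 1_{O_i}\rangle\ \ge\ \mathbb E f_i(O_i\cup A_t)-\varphi(t)\ \ge\ (1-\gamma-t)f_i(O_i)-\varphi(t).$$
On this interval, $e^t(1-\gamma-t)\ge1-\gamma$. Moreover, $\int_{-\gamma}^0e^t(\varphi+\varphi')\,dt\le\varphi(0)$. Hence
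$$\int_{-\gamma}^0e^t\langle a(t),\mathbf 1_{O_i}-x^i\rangle\,dt\ \ge\ \gamma(1-\gamma)f_i(O_i)-\varphi(0).\tag{7}$$

Next consider $t\in[0,1]$, and put $b_j(t)=\mathbb E\big[\mathbf 1[j\notin S_t]\,\Delta_i^+(j,A_t)\big]$. The event $j\notin S_t$ depends only on $\xi_j$, and by (S2) it implies that $j$ has not arrived. Thus $b_j(t)=(1-y_j(t))d_j(t)$, and (6) gives $T\langle b(t),x^i\rangle=\varphi'(t)$.

Let $\psi(t)=\mathbb E f_i(A_t\cup(O_i\cap S_t))$. By submodularity,
$$\langle b(t),\mathbf 1_{O_i}\rangle\ \ge\ \mathbb E f_i(O_i\cup A_t)-\psi(t).$$
For a uniformly random $t$, the set $A_t$ contains $j$ with probability at most $\int_0^1x_jc_j(s)\,ds$. Fact A and (S3) therefore give
$$T\int_0^1\mathbb E f_i(O_i\cup A_t)\,dt\ \ge\ \Big(\frac{T+1}2-\gamma(1-\gamma)\Big)f_i(O_i).$$
Combining these relations,
$$T\int_0^1\langle b(t),\mathbf 1_{O_i}-x^i\rangle\,dt\ \ge\ \Big(\frac{T+1}2-\gamma(1-\gamma)\Big)f_i(O_i)-T\int_0^1\psi-\varphi(1)+\varphi(0).\tag{8}$$

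The left sides of (7) and (8) sum to $(T+1)\,\mathbb E\langle w^i,\mathbf 1_{O_i}-x^i\rangle$. Both $A_\tau$ and $A_\tau\cup(O_i\cap S_\tau)$ are subsets of $Q_i$, so the distribution of $\tau$ gives
$$\varphi(1)+T\int_0^1\psi\ \le\ (T+1)\,\mathbb E\,g_i(Q_i).$$
Adding (7) and (8) completes the proof. $\Box$

We now bound the error term. Projected gradient ascent with step size $\eta$, on a convex set of diameter $d$ and with vectors of norm at most $G$, has regret at most $d^2/(2\eta)+\eta RG^2/2$ against every fixed point of the set (Zinkevich 2003). This holds for every sequence of vectors.

Here $d^2\le2mn$. Also $G^2\le mnB^2$, because $0\le w^i_j\le B$. With $\eta=1/(B\sqrt R)$, the average of $\sum_i\langle w^i,\mathbf 1_{O_i}-x^i\rangle$ over the rounds is at most $2mnB/\sqrt R\le\varepsilon F(O)$. For the randomly selected round, Lemma 2 gives
$$\sum_i\mathbb E\,g_i(Q_i)\ \ge\ \Big(\frac12-\varepsilon\Big)F(O).\tag{9}$$

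**Lemma 3.** *For suitable $l_0=O(\varepsilon^{-2}\log(1/\varepsilon))$ and $k_0=O(\log(1/\varepsilon))$,*
$$\mathbb E\,F_{4k+k_0}(S)\ \ge\ (1-3\varepsilon)\sum_i\mathbb E\,g_i(Q_i).$$

*Proof:* Condition on the selected round, its starting point and $\tau$. Membership of $j$ in $S_\tau$ and in $Q_i$ now depends only on $\xi_j$. Moreover,
$$\mathbb E|S_\tau|\le l+1,\qquad \mathbb E|Q_i|\le(T+\gamma)k+k\le3k .$$
Let $(X,b)$ be either $(S_\tau,(1+\varepsilon)l)$ or $(Q_i,4k+k_0)$. For $1/b\le\lambda\le1$, the exponential moment bound gives
$$\mathbb E\big[(|X|+1)\mathbf 1[|X|+1>b]\big]\ \le\ b\,\mathbb E\,e^{\lambda(|X|+1-b)}\ \le\ b\,e^{\lambda((1+\lambda)\mathbb E|X|+1-b)} .$$
Take $\lambda=\varepsilon/2$ in the first case and $\lambda=1/6$ in the second. We can choose $l_0$ and $k_0$ of the stated orders so that the right side is at most $\varepsilon$ in both cases.

Let $M$ be the largest value of $f_i$ on a subset of $Q_i$ with at most one item. Then $M\le g_i(Q_i)$. By subadditivity, $g_i(Q_i)\le|X|M$ whenever $|X|>b$.

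Order the items by decreasing singleton value, and condition on the first item of $Q_i$, or on $Q_i$ being empty. This determines $M$. All other items remain independent, and their probabilities of belonging to $X$ do not increase. The conditional law of $|X|$ is therefore stochastically dominated by the unconditional law of $|X|+1$. It follows that
$$\mathbb E\big[g_i(Q_i)\mathbf 1[|X|>b]\big]\ \le\ \varepsilon\,\mathbb E M\ \le\ \varepsilon\,\mathbb E\,g_i(Q_i).$$

Thus at least a $1-2\varepsilon$ fraction of $\mathbb E\,g_i(Q_i)$ comes from outcomes with $|S_\tau|\le(1+\varepsilon)l$ and $|Q_i|\le4k+k_0$. For such an outcome, let $A\subseteq Q_i$ attain $g_i(Q_i)$. The last step of the algorithm retains all items of $A$ with the same probability, which is at least $1-\varepsilon$. Fact B gives $\mathbb E f_i(A\cap S)\ge(1-\varepsilon)g_i(Q_i)$. Summing over $i$ proves the lemma. $\Box$

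Theorem 1 follows from (9) and Lemma 3, since $(1-3\varepsilon)(1/2-\varepsilon)\ge1/2-3\varepsilon$. When $k=l$, the bound $|S|\le l$ gives $F_{4k+k_0}(S)=F(S)$.

### 3.2. Optimality of the ratio and necessity of slack

**Theorem 2.** *Fix $\varepsilon>0$. A randomized algorithm that returns at most $l$ items needs $e^{\Omega(n)}$ value queries to guarantee either of the following:*

*(i) $\mathbb E\,F(S)\ge(1/2+\varepsilon)F(O)$ on all instances with $m=1$ and $k=l$;*

*(ii) $\mathbb E\,F(S)\ge(30/61+\varepsilon)F(O)$ on all instances.*

In part (i), $F_K(S)=F(S)$ for every $K\ge k$, so no amount of second-stage slack helps.

Both constructions use disjoint *classes* of items. In each class, a prescribed fraction $\rho\in(0,1)$ of the items is secretly marked, where $\rho$ may depend on the class. The *profile* $z$ of a set $A$ records two numbers for each class: the fraction $a$ of its marked items in $A$, and the fraction $b$ of its unmarked items in $A$. Let $\Pi$ replace both numbers by $\rho a+(1-\rho)b$, for every class. Then $\Pi z$ does not depend on the marks.

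Call a polynomial $\Phi$ of the profile *admissible* if

- it is non-negative on the unit cube;
- all its second partial derivatives are non-positive there;
- whenever $z=\Pi z$, every class satisfies $(1-\rho)\,\partial_a\Phi=\rho\,\partial_b\Phi$.

The next lemma is the smoothing argument of Vondrák (2013), adapted to parts of unequal size.

**Lemma 4.** *For every admissible $\Phi$ and every $\eta>0$, there are $\delta\in(0,\eta]$ and a smooth function $\tilde\Phi\ge0$ on the unit cube with non-positive second partial derivatives, such that $|\tilde\Phi-\Phi|\le\eta$, and $\tilde\Phi(z)=\tilde\Phi(\Pi z)$ whenever $\|z-\Pi z\|_2\le\delta$.*

*Proof:* Put $d=\|z-\Pi z\|_2$ and $\Psi=\Phi-\Phi\circ\Pi$. By admissibility, $\Psi$ and its gradient vanish at $\Pi z$. Thus $|\Psi(z)|=O(d^2)$ and $\|\nabla\Psi(z)\|=O(d)$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is zero on $(-\infty,-1]$ and one on $[0,\infty)$. For small $\alpha>0$, set $\chi(d)=\chi_0(\alpha\ln(d/\alpha))$, with $\chi(0)=0$. Then $\chi=0$ for $d\le\delta:=\alpha e^{-1/\alpha}$, and $\chi=1$ for $d\ge\alpha$. Also $d|\chi'(d)|+d^2|\chi''(d)|=O(\alpha)$.

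The function $(1-\chi)\,\Phi\circ\Pi+\chi\,\Phi$ is non-negative and is within $O(\alpha^2)$ of $\Phi$. Its Hessian is within $O(\alpha)$ of a convex combination of the Hessians of $\Phi\circ\Pi$ and $\Phi$, both of which are entrywise non-positive.

Add $C\alpha(1-\sigma^2)$, where $\sigma$ is the mean of the coordinates of $\Pi z$. As a linear function of $z$, $\sigma$ has strictly positive coefficients. A sufficiently large $C$, independent of $\alpha$, therefore makes all second partial derivatives non-positive. Taking $\alpha$ small finishes the proof. $\Box$

Evaluating $\tilde\Phi$ at the profile of a set defines a non-negative submodular function. Call a set *balanced* if, for every user, its profile satisfies $\|z-\Pi z\|_2\le\delta$. In both constructions below, the number of users is constant, all classes have size $\Theta(n)$, and the marks are random. By Hoeffding's inequality, any fixed set is balanced with probability $1-e^{-\Omega(n)}$.

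Fix the algorithm's random bits and answer its queries by $\tilde\Phi(\Pi z)$. Its queries and output are then independent of the marks. If it makes at most $e^{cn}$ queries for a sufficiently small $c>0$, a union bound shows that all these sets are balanced with probability $1-o(1)$. On that event, the simulated and actual executions coincide. It therefore suffices to bound $F(S)$ for balanced summaries $S$.

*Proof of Theorem 2(i):* We use the cut instance of Feige et al. (2011). There is one class, a uniformly random half of which is marked. Set $k=l=n/2$ and use the admissible polynomial
$$\Phi(a,b)=a+b-2ab=\tfrac12-2(\tfrac12-a)(\tfrac12-b).$$
The marked set has value at least $1-\eta$. Every subset of a balanced summary has $a,b\le1/2+\delta$, and hence has value at most $1/2+2\eta$. Choose $\eta$ sufficiently small. $\Box$

*Proof of Theorem 2(ii):* Fix a large integer $r$, and let $N$ grow through multiples of $r^2$. The ground set consists of

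- a class $U$ of $r^4N$ items, with marked fraction $r^{-2}$;
- a class $H$ of $N$ items, with marked fraction $r^{-2}$;
- $r^3$ blocks of $3N$ items, each with marked fraction $1/3$.

The marked subsets are uniform and independent. There is one user $i$ for each choice of $r$ blocks, and the union $P_i$ of these blocks is her third class. Set
$$k=(r^2+r+1)N,\qquad l=(r^3+r^2+1)N .$$

Write $(u^*,u)$, $(h^*,h)$ and $(a,b)$ for the marked and unmarked fractions selected from $U$, $H$ and $P_i$, respectively. Put $\bar h=r^{-2}h^*+(1-r^{-2})h$, and define
$$J=ab+\tfrac12(1-a)b^2,\qquad G=\tfrac13(a+2b)-J,$$
$$\Lambda=u^*(1-h^*)+(r^2-1)\,u(1-h),$$
$$\Phi=\tfrac{25}{27}\Lambda+\bar h(1-J)+G .$$
The term $\Lambda$ is a version of the directed-arc instance of Vondrák (2013).

We check admissibility. On the unit square, $0\le J\le1$, and all first and second partial derivatives of $J$ are non-negative. The function $G$ is affine in $a$ and non-negative at $a=0$ and $a=1$. These facts give the first two conditions. The third follows by inspection for $U$ and $H$, and from $\partial_bJ=2\,\partial_aJ$ at $a=b$ for $P_i$. Apply Lemma 4 with $\eta=1/r$ to obtain $f_i$.

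Consider the summary consisting of the marked items of $U$, the marked items of all blocks, and the unmarked items of $H$. It has at most $l$ items, of which at most $k$ are relevant to any one user. Hence
$$F(O)/m\ \ge\ \tfrac{25}{27}+1+\tfrac13-O(1/r)=\tfrac{61}{27}-O(1/r).$$

Now let $S$ be a balanced summary, and let $A\subseteq S$ have at most $k$ items. Balance gives $u^*\le l/|U|+\delta=O(1/r)$. The second-stage constraint gives $(r^2-1)u\le k/(r^2N)=1+O(1/r)$. Thus $\Lambda\le1-h+O(1/r)$, and
$$f_i(A)\ \le\ \max\{\tfrac{25}{27},\,1-J\}+G+O(1/r).\tag{10}$$

On $[0,1/3]^2$, the function $G$ is increasing in both variables, so $\frac{25}{27}+G\le\frac{25}{27}+\frac5{27}=\frac{10}9$. The function $1-J+G$ is affine in $a$. It equals $\frac{10}9-(b-\frac13)^2$ at $a=0$, and $\frac{10}9-\frac23b^2$ at $a=\frac13$. Hence it is also at most $10/9$ on this square.

Let $s_i=|S\cap P_i|/|P_i|$. Balance gives $a,b\le s_i+\delta$. Since $J$ and $G$ are Lipschitz, (10) yields
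$$f_i(A)\ \le\ \tfrac{10}9+O\big((s_i-\tfrac13)^++1/r\big).$$
For a uniformly random user, $s_i$ is the average of $r$ block densities sampled without replacement. Its mean is at most $l/(3r^3N)=1/3+O(1/r)$, and its variance is at most $1/r$. Therefore
$$F(S)/m\ \le\ \tfrac{10}9+O(r^{-1/2}).$$
It follows that $F(S)/F(O)\le30/61+O(r^{-1/2})$. Choose $r$ sufficiently large. $\Box$
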